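# Approximate Indexability and Second-Order Optimality of Whittle's Index for Arbitrary Slowly Varying Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user senses $K$ of $N$ independent Markov channels in each slot and observes only those it senses. For non-identical channels and fixed $N$, the near-optimality of Whittle's index policy has rested mainly on simulation. With more than two states, even indexability is not known in general. We treat arbitrary non-identical finite-state channels, assuming only that each changes state with probability at most $\epsilon$ per slot. We show that every such channel is indexable up to an error proportional to $\epsilon$. We then show that Whittle's index policy is within $O(N^4\epsilon)$ of the optimal reward per slot, under both the discounted and the average reward criteria. The constant is absolute. In contrast, the optimal policy typically falls short of the fully observed system by order $\sqrt\epsilon$, and the Lagrangian upper bound can be off by a constant. We also express the optimal throughput, to the same accuracy, through single-armed problems, and obtain its $\sqrt\epsilon$ term in closed form. Finally, no strongly decomposable index policy can guarantee a gap of $o(\epsilon)$, even for three Gilbert-Elliott channels.

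**Index Terms:** Dynamic channel selection, finite-state Markov channel, slow fading, restless multi-armed bandit, Whittle's index, indexability.

## I. Introduction

### A. Restless Multi-armed Bandit Problem

In a bandit problem, a player repeatedly chooses which of $N$ Markovian arms to activate. If one arm is active at a time and the others are frozen, an index policy is optimal [1]. In Whittle's restless version [2], $K$ arms are active and all arms move. This version is PSPACE-hard [3]. Whittle proposed to rank each arm by the subsidy for passivity at which its two actions are equally good.

The usual justification of this rule lets $N$ and $K$ grow in proportion. It requires indexability and a stability condition on a fluid limit [4], [5]. It says little about a fixed number of arms, where the Lagrangian relaxation behind the index need not be close to tight.

### B. Dynamic Multichannel Access

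Liu and Zhao [6] studied the restless bandit in which each arm is a two-state (Gilbert-Elliott) channel, observed only when sensed. They proved indexability and found the index in closed form; Le Ny, Dahleh and Feron [7] did so independently for discounted rewards. For identical channels the resulting policy is myopic, and it is optimal under positive correlation [6], [8], [9]. For non-identical channels, [6] reports near-optimal performance in simulations.

Why should the index work so well for a few channels that differ from one another? And what remains of the theory for multi-state channels, the standard model of fading [10]? We answer both questions for channels that vary slowly relative to the slot length. This is the regime in which past observations are most valuable, and in which the myopic policy can lose a constant fraction of the throughput.

### C. Main Results

Let rates lie in $[0,1]$, and let $\epsilon$ bound the probability that a channel changes state in one slot. We assume no ordering, reversibility or indexability. The rates may be arbitrarily close, and no constant depends on the number of states or on mixing times.

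*Indexability.* Take any subsidy at which the two actions tie. Comparing it with the actual subsidy selects an action that is optimal up to $O(\epsilon)$ per slot (Theorem 1). This index has an explicit approximation (Theorem 2).

*Optimality.* Over any horizon $T$, Whittle's index policy earns within $O(N^2+N^4\epsilon T)$ of the optimum (Theorem 3). For fixed $N$, it thus loses a bounded amount per $1/\epsilon$ slots.

*Throughput.* Up to $O(N^4\epsilon)$, the optimal throughput is the full-observation throughput minus a sum of $N$ single-armed losses (Theorem 4). The subsidy of each arm is random: it is the $K$-th largest rate among the other channels. These losses are typically of order $\sqrt\epsilon$, and we find the coefficient (Corollary 1). Whittle's index policy attains both the leading term and this second-order term.

*Sharpness.* Every strongly decomposable index policy loses order $\epsilon$ on some system of three two-state channels (Theorem 5). Whittle's index therefore has the best possible order in $\epsilon$ among such policies.

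### D. Related Work

For non-identical positively correlated two-state channels, Guha, Munagala and Shi [11] proved a factor-2 guarantee for a modified Whittle index. They also showed that index policies and the Lagrangian bound can each be a constant factor away from the optimum. Ouyang, Eryilmaz and Shroff [12] proved optimality as $N\to\infty$ for two classes of such channels, under a recurrence assumption checked numerically.

For multi-state channels, K. Liu [13] proved indexability for discount factors up to $1/2$ and constructed an approximate index. Liu and Jia [14] showed, assuming indexability, that a refinement converges to Whittle's index. Both evaluate the multi-channel policy numerically. Larrañaga et al. [15] analyze an approximate model with many users, and Ouyang and Teneketzis [16] give conditions for myopic optimality. For a fixed number of arms, optimality of Whittle's index in light and heavy traffic is known for a queueing model [17]. Closest in spirit is the work of Slivkins and Upfal [18], who bound the regret against full observation for slowly moving Brownian arms. We compare with the optimal policy, on a scale finer than that regret.

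Several of our tools are borrowed. The square-root balance between inspection cost and detection delay is classical [19]. Accounting with single-armed potentials is used in [11]. Genie-aided bounds appear in [6] and, in general form, in [20]. Multipliers that depend on an observed exogenous signal appear in [21]. Theorem 5 uses the maintenance scheduling problem of [22].

### E. Organization

Sec. II gives the model and Sec. III defines the policy. Sec. IV analyzes one channel. Sec. V bounds the performance for $N$ channels, and Sec. VI shows that the order of the bound is sharp. Sec. VII concludes. The longer proofs are in the appendices.

## II. Problem Statement and Restless Bandit Formulation

### A. Access to Multi-state Channels

There are $N$ independent channels. The state $S_i(t)$ of channel $i$ is a Markov chain on a finite set with transition matrix $P_i$. State $x$ supports the rate $B_i(x)\in[0,1]$. The vector $\mathbf S(0)$ of initial states is known.

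In slot $t=1,2,\dots$ the user chooses a set $U(t)$ of $K$ channels, where $1\le K<N$. It observes their states and earns $\sum_{i\in U(t)}B_i(S_i(t))$. We write $R_T$ for the expected reward of a policy in the first $T$ slots, and $R_T^*$ for its maximum over all policies.

Throughout, $\epsilon\in(0,1/4]$ is a number such that
$$P_i(x,x)\ge1-\epsilon\qquad\text{for all } i \text{ and } x.\tag{1}$$
Put $\theta=1-\epsilon$. Then $P_i=\theta I+\epsilon\tilde P_i$ for a stochastic matrix $\tilde P_i$.

The letter $C$ denotes an absolute constant that may change from line to line. Constants in $O(\cdot)$ are also absolute. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.

### B. Restless Multi-armed Bandit Formulation

Distributions are row vectors, functions of the state are column vectors, and $\delta_x$ is the point mass at $x$. Suppose that at the start of slot $t$, channel $i$ was last observed $k_i(t)\ge1$ slots earlier, in state $x_i(t)$. We call $k_i(t)$ its *age*. Given the history, the states $S_i(t)$ are independent with distributions
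$$\omega_i(t)=\delta_{x_i(t)}P_i^{k_i(t)}.$$
These beliefs are the states of the arms. We will often use the fact that the ages at which one channel is sensed in slots $1,\dots,T$ sum to at most $T$.

## III. Indexability and Index Policies

### A. Index Policy

An index policy assigns a number to each belief of each channel and senses $K$ channels with the largest numbers. Following [6], it is *strongly decomposable* if the index of channel $i$ depends only on $P_i$, $B_i$ and the belief $\omega_i$.

### B. Indexability and Whittle's Index Policy

Consider one channel and drop its label. Fix a discount factor $\beta\in[1-\epsilon,1)$. (A smaller discount factor is handled by enlarging $\epsilon$.) Suppose a subsidy $m$ is paid in each passive slot. The value function $V_m$ is convex in the belief and is the larger of
$$V_m(\omega;0)=m+\beta V_m(\omega P),\qquad V_m(\omega;1)=\omega Q_m,$$
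where $Q_m(x)=B(x)+\beta V_m(\delta_xP)$. The *advantage* of activation is
$$A_m(\omega)=V_m(\omega;1)-V_m(\omega;0).$$

**Definition 1.** The arm is *indexable* if the set $\{\omega:A_m(\omega)\le0\}$ increases with $m$. Whether or not it is, an *index value* of $\omega$ is any $w\in[0,1]$ with $A_w(\omega)=0$.

Index values exist, because $A_m(\omega)$ is continuous in $m$, nonnegative at $m=0$ and nonpositive at $m=1$. For an indexable arm, Whittle's index is the smallest one. From now on all subsidies lie in $[0,1]$.

**Definition 2.** A *Whittle index policy* senses $K$ channels with the largest $W_i(\omega_i(t))$, with ties broken arbitrarily, where one of the following holds.

- (a) For one $\beta\in[1-\epsilon,1)$, every $W_i(\omega)$ is within $\epsilon$ of an index value of $\omega$.
- (b) Along one sequence $\beta_n\to1$, every $W_i(\omega)$ is a limit of index values of $\omega$.

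Only countably many beliefs occur, so limits as in (b) always exist. For two-state channels, (a) includes the discounted index of [6] and (b) includes its average reward index.

## IV. Whittle's Index of a Slowly Varying Channel

With more than two states, we have no threshold structure from which to solve for the value function. We instead compare different subsidies directly.

### A. The Flow Value

Define
$$f_m=Q_m-\beta PQ_m-m,\qquad g_m=(B-m)^+,\qquad \ell_m=g_m-f_m .$$
The *flow value* $f_m(x)$ is the gain over the subsidy that is credited to one slot spent in state $x$. Under full observation this gain would be $g_m(x)$, so we call $\ell_m$ the *loss rate*. Also put
$$F_m(\omega,n)=\sum_{j=0}^{n-1}\beta^j\omega P^jf_m,\qquad \rho_m(\omega)=A_m(\omega)^-=V_m(\omega)-\omega Q_m .$$

**Lemma 1.** The following hold for every belief $\omega$ and state $x$.

- (a) $A_m(\omega)=\inf_{n\ge1}F_m(\omega,n)=\omega f_m-\beta\rho_m(\omega P)$.
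- (b) $A_m(\omega)\ge\omega B-m$, with equality for $\omega=\delta_x$. In particular, $F_m\ge-1$ and $0\le\rho_m\le1$.
- (c) $f_m(x)=B(x)-m+\beta\rho_m(\delta_xP)$ and $-\epsilon\le\ell_m(x)\le(m-B(x))^+$. Moreover, $|f_m|\le1$ and $|\omega Pf_m-\omega f_m|\le2\epsilon$.
- (d) $F_m(\omega,n)\ge(\omega f_m-\epsilon)\sum_{j<n}(\beta\theta)^j$. Consequently,
$$A_m(\omega)\le\omega f_m\le A_m(\omega)^++\epsilon.\tag{2}$$
- (e) If $k\ge1$ and $A_m(\delta_xP^k)\ge0$, then $F_m(\delta_x,n)=B(x)-m$ for some $1\le n\le k$. If $k$ is the least such age, this holds with $n=k$.

*Proof.* Waiting $n$ slots, activating, and then continuing optimally earns $\omega Q_m-F_m(\omega,n)$. Taking the supremum over $n\ge1$ and over $n\ge0$ gives (a).

By convexity, $V_m(\omega P)\le\sum_x\omega(x)V_m(\delta_xP)$, with equality for a point mass. This gives (b).

The formula for $f_m$ is (a) and (b) at $\delta_x$. The rest of (c) follows from $0\le\rho_m(\delta_xP)\le(m-\delta_xPB)^+$ and (1).

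For (d), the expansion $P^j=\theta^jI+\epsilon\sum_{s=1}^j\theta^{s-1}\tilde PP^{j-s}$ yields
$$F_m(\omega,n)=\omega f_m\sum_{j<n}(\beta\theta)^j+\epsilon\sum_{s=1}^{n-1}\beta^s\theta^{s-1}F_m(\omega\tilde P,n-s).$$
Now use $F_m\ge-1$. Then (2) follows from (a).

Finally, (a) gives
$$\inf_{n>k}F_m(\delta_x,n)=F_m(\delta_x,k)+\beta^kA_m(\delta_xP^k).\tag{3}$$
Under the hypothesis of (e), the infimum $B(x)-m$ of $F_m(\delta_x,\cdot)$ is therefore attained at some $n\le k$. By (3), it is not attained at an age with negative advantage. ∎

### B. Comparing Two Subsidies

The flow value need not be monotone in $m$. The key observation is that the quantity
$$\Delta_m(\omega,n)=\omega P^nf_m-\theta^n\omega f_m$$
is monotone up to $O(\epsilon)$, uniformly in $n$.

**Lemma 2.** For all $\omega$, $n\ge0$ and subsidies $m,m'$,
$$-2\epsilon\le\Delta_m(\omega,n)\le\Delta_{m'}(\omega,n)+(1-\theta^n)(m'-m)^++4\epsilon .$$

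*Proof.* The case $n=0$ is trivial. Let $v_m(\omega,n)$ be the optimal discounted reward over $n$ slots when an active slot earns $B-m$ and a passive slot earns nothing.

Under every policy, the belief $\omega_n$ after $n$ slots has mean $\omega P^n$. Hence
$$\mathbb E V_m(\omega_n)=\omega P^nQ_m+\mathbb E\rho_m(\omega_n).$$
The $n$-step dynamic programming equation then shows that $F_m(\omega,n)+\rho_m(\omega)$ lies between $v_m(\omega,n)$ and $v_m(\omega,n)+1$. Thus $|F_m-v_m|\le1$. Comparing the rewards of a fixed policy under $m$ and $m'$, we get
$$F_m(\omega,n)\le F_{m'}(\omega,n)+(m'-m)^+\sum_{j<n}\beta^j+2.\tag{4}$$

Next, $P^n-\theta^nI=\epsilon\sum_{j<n}\theta^{n-1-j}\tilde PP^j$. Put $\alpha_0=\theta^{n-1}$ and $\alpha_s=(1-\beta\theta)\theta^{n-1-s}$ for $1\le s<n$. Then $\sum_{s\le j}\alpha_s\beta^{j-s}=\theta^{n-1-j}$, so
$$\Delta_m(\omega,n)=\epsilon\sum_{s<n}\alpha_sF_m(\omega\tilde PP^s,n-s).$$
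Here $\sum_s\alpha_s\le2$, since $1-\beta\theta\le2\epsilon$. Also $\epsilon\sum_s\alpha_s\sum_{j<n-s}\beta^j=1-\theta^n$. The two claims now follow from $F_m\ge-1$ and (4). ∎

### C. Approximate Indexability

**Theorem 1.** Let $\omega=\delta_xP^k$ with $k\ge1$, and let $w$ be any index value of $\omega$. For every subsidy $m$,
$$A_m(\omega)\le\omega f_m\le5\epsilon+2(w-m)^+,\tag{5}$$
$$A_m(\omega)\ge-20k\big(\epsilon+(m-w)^+\big),\tag{6}$$
$$\omega B\le w\le m+2k\big((\omega f_m)^++4\epsilon\big).\tag{7}$$

*Proof.* See Appendix A. ∎

Thus staying passive when $m\ge w$ costs at most $5\epsilon$. Activating when $m\le w$ costs at most $20k\epsilon$, and this is paid once for $k$ slots. In both cases the cost is $O(\epsilon)$ per slot.

### D. Properties of the Loss Rate

With $N$ channels, the right subsidy depends on states that the user has not seen. The next lemma bounds the effect of using a wrong subsidy. The one after it will bound how wrong the subsidy is. Each contributes a factor $\sqrt\epsilon$.

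**Lemma 3.** $|\ell_m(x)-\ell_{m'}(x)|\le C\big(\sqrt{\epsilon|m-m'|}+\epsilon\big)$.

*Proof.* See Appendix B. ∎

**Lemma 4.** There is an absolute constant $c_0\ge1$ with the following property. Let $\omega=\delta_xP^k$ with $k\ge1$, and put $y=(\omega f_m)^+$ and $\sigma=\omega\sqrt{g_m}$.

- (a) $\sigma^2\le c_0(\epsilon+y)$.
- (b) If $\epsilon k\le1/2$, then $g_m(x)\le2y+4\epsilon$.
- (c) If $\epsilon k\le1/2$ and $B(x)\le m$, then $\sigma^2\le c_0(\epsilon+\epsilon ky)$.

*Proof.* See Appendix C. ∎

### E. Closed-form Expressions

Let $\Gamma_m(x)=\sum_{x'\ne x}P(x,x')(B(x')-m)^+$.

**Theorem 2.** (a) Every index value $w$ of $\delta_xP^k$ satisfies
$$w=\max_{Y\not\ni x}\frac{B(x)+\binom{k+1}2\sum_{x'\in Y}P(x,x')B(x')}{1+\binom{k+1}2\sum_{x'\in Y}P(x,x')}+O(\epsilon k+\epsilon^2k^3),$$
where $Y$ ranges over sets of states.

(b) $\ell_m(x)=\sqrt{2(m-B(x))^+\,\Gamma_m(x)}+O(\epsilon^{2/3})$.

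*Proof.* See Appendix D. ∎

## V. Performance of Whittle's Index Policy

### A. A State-dependent Subsidy

For a state vector $\mathbf x$, let $G(\mathbf x)$ be the sum of the $K$ largest rates $B_i(x_i)$, and let $M(\mathbf x)$ be the $K$-th largest rate. Define
$$\Phi_m(\mathbf x)=Km+\sum_if^{(i)}_m(x_i),\qquad X_m(\mathbf x)=Km+\sum_ig^{(i)}_m(x_i)-G(\mathbf x).$$
The excess $X_m$ is nonnegative and vanishes at $m=M(\mathbf x)$. Our benchmark is
$$\Psi(\mathbf x)=\Phi_{M(\mathbf x)}(\mathbf x)=G(\mathbf x)-\sum_i\ell^{(i)}_{M(\mathbf x)}(x_i).$$
Its expectation at $\mathbf S(t)$ does not depend on the policy. We have $|\Phi_m|,|\Psi|\le2N$, and Lemma 3 gives
$$|\Phi_m(\mathbf x)-\Psi(\mathbf x)-X_m(\mathbf x)|\le CN\Big(\sqrt{\epsilon|M(\mathbf x)-m|}+\epsilon\Big).\tag{8}$$

Let $m_t$ be any subsidy determined by the history before slot $t$. The *regret* $r_i(t)\in[0,1]$ is $A^{(i)}_{m_t}(\omega_i(t))^-$ if channel $i$ is sensed, and $A^{(i)}_{m_t}(\omega_i(t))^+$ otherwise.

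**Lemma 5.** Let $Z$ be the number of maximal runs of equal values in $m_1,\dots,m_T$. Every policy satisfies
$$\Big|R_T-\mathbb E\sum_{t=1}^T\Big[\Phi_{m_t}(\mathbf S(t))-\sum_ir_i(t)\Big]\Big|\le N(\epsilon T+\mathbb EZ).$$

*Proof.* Consider one arm with belief $\omega$, action $u\in\{0,1\}$, regret $r$ and next belief $\omega'$. Then
$$u\,\omega B+(1-u)m+\beta\,\mathbb E\rho_m(\omega')-\rho_m(\omega)=m+\omega f_m-r.\tag{9}$$
This is Lemma 1(c) for $u=1$ and Lemma 1(a) for $u=0$. Sum over arms and slots. Replacing $\beta$ by $1$ costs at most $N\epsilon T$. The terms in $\rho$ then telescope within each run, leaving at most $N$ per run. ∎

### B. The Optimality Gap

**Theorem 3.** Every Whittle index policy, with reward $R_T^w$, satisfies
$$R_T^*-R_T^w\le C(N^2+N^4\epsilon T)\qquad\text{for all }T.\tag{10}$$
More precisely, for every $\beta\in[1-\epsilon,1)$ and every policy of type (a) with this $\beta$,
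$$R_T^*\le\sum_{t=1}^T\mathbb E\Psi(\mathbf S(t))+CN^2(1+\epsilon T),\tag{11}$$
$$R_T^w\ge\sum_{t=1}^T\mathbb E\Psi(\mathbf S(t))-C(N^2+N^4\epsilon T).\tag{12}$$

*Proof.* Appendices E and F prove (11) and (12). These give (10) for type (a). Only finitely many beliefs can occur in $T$ slots. On those slots, a policy of type (b) is therefore of type (a) for $\beta_n$ with $n$ large. ∎

The total $\beta$-discounted reward of a policy equals $(1-\beta)\sum_T\beta^{T-1}R_T$. By (10), a Whittle index policy is within $CN^4\epsilon/(1-\beta)$ of the optimal discounted reward.

### C. The Optimal Average Reward

Suppose now that each $P_i$ is irreducible, with stationary distribution $\pi_i$. Let $\mathbf S$ have independent coordinates $S_i\sim\pi_i$. Put
$$J=\limsup_TR^*_T/T,\qquad J_w=\liminf_TR^w_T/T.$$
Let $J^{(i)}_m$ be the maximum average reward of arm $i$ alone with subsidy $m$. Let $M_i$ be the $K$-th largest of the rates $B_j(S_j)$, $j\ne i$. Define
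$$J^\circ=\mathbb EG(\mathbf S)-\sum_{i=1}^N\mathbb E\Big[\max\{B_i(S_i),M_i\}-J^{(i)}_{M_i}\Big].$$

**Theorem 4.** $\;J^\circ-CN^4\epsilon\le J_w\le J\le J^\circ+CN^2\epsilon$.

*Proof.* The chains are aperiodic by (1), so $\mathbb E\Psi(\mathbf S(t))\to\mathbb E\Psi(\mathbf S)$. By Theorem 3, it suffices to show that $|\mathbb E\Psi(\mathbf S)-J^\circ|\le2N\epsilon$.

If $B_i(S_i)<M(\mathbf S)$, then $M_i=M(\mathbf S)$. Otherwise both $M_i$ and $M(\mathbf S)$ are at most $B_i(S_i)$, and both loss rates lie in $[-\epsilon,0]$. So replacing $\ell^{(i)}_{M(\mathbf S)}(S_i)$ by $\ell^{(i)}_{M_i}(S_i)$ costs at most $\epsilon$.

Now sum (9) over time for arm $i$ alone. Regrets are nonnegative under every policy and zero under one policy. Hence $|J^{(i)}_m-m-\pi_if^{(i)}_m|\le\epsilon$. Since $M_i$ is independent of $S_i$, the $i$-th summand in $J^\circ$ is within $\epsilon$ of $\mathbb E\ell^{(i)}_{M_i}(S_i)$. ∎

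Evaluating $J^\circ$ requires one single-armed problem for each channel and each rate value. For two-state channels these are solved in closed form in [6, Lemma 8]. In general, applying Theorem 2(b) to $\mathbb E\Psi(\mathbf S)$ gives the following.

**Corollary 1.** With $M=M(\mathbf S)$, both $J$ and $J_w$ equal
$$\mathbb EG(\mathbf S)-\sum_{i=1}^N\mathbb E\sqrt{2\,(M-B_i(S_i))^+\,\Gamma^{(i)}_M(S_i)}+O(N\epsilon^{2/3}+N^4\epsilon).$$

For example, take $K=1$ and two Gilbert-Elliott channels with $p_{01}=p_{10}=\epsilon$ and good-state rates $1$ and $b\in(0,1)$. Then
$$J=\frac12+\frac b4-\frac14\sqrt{2b(1-b)\epsilon}+O(\epsilon^{2/3}).$$
The Lagrangian bound $\inf_m\{J^{(1)}_m+J^{(2)}_m-m\}$ tends to $(1+b)/2$ as $\epsilon\to0$. It leaves a gap of $b/4$, although the true gap of Whittle's index policy is $O(\epsilon)$.

## VI. A Limit for All Index Policies

**Theorem 5.** There are $c,\epsilon_0>0$ such that the following holds for every $\epsilon\le\epsilon_0$. Consider any strongly decomposable index policy that breaks ties toward the smallest channel label. There is a system with $K=1$ and three positively correlated Gilbert-Elliott channels of rate $1$, satisfying (1), on which its average reward is at most $J-c\epsilon$.

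*Proof.* We construct two systems in which the same two beliefs must be ranked in opposite ways. See Appendix G. ∎

## VII. Conclusion

For a fixed number of slowly varying channels, Whittle's decomposition is accurate to $O(\epsilon)$ once the constant subsidy is replaced by the rate of the marginal channel. Whittle's index policy attains this accuracy for arbitrary finite-state channels, and no strongly decomposable index attains a better order.

We have not optimized the constants or the factor $N^4$, so the bounds are informative only when $\epsilon$ is small relative to a power of $1/N$. Theorem 1 does not assert exact indexability. Channels that move a little in every slot, such as Gauss-Markov channels, are not covered.

## Appendix A: Proof of Theorem 1

Here and in Appendices B and D, write $\varphi_j(m)=\delta_xP^jf_m$. By (2), $0\le\varphi_k(w)\le\epsilon$. By Lemma 1(e), there is $n^*\in[1,k]$ with $F_w(\delta_x,n^*)=B(x)-w$.

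Put $d_j=\varphi_j(m)-\varphi_j(w)$. Apply Lemma 2 in both directions, with belief $\delta_xP^j$ and $n=k-j$. For $0\le j\le k$ this gives
$$d_k-(w-m)^+-4\epsilon\le\theta^{k-j}d_j\le d_k+(m-w)^++4\epsilon.\tag{13}$$

*Proof of (5).* The first inequality is in (2). Suppose that $\varphi_k(m)>5\epsilon+2(w-m)^+$. Then (13) gives $d_j>(w-m)^+$ for all $j\le k$. Also $A_m(\omega)>0$ by (2). So Lemma 1(e) provides $n\in[1,k]$ with
$$B(x)-m=F_m(\delta_x,n)>F_w(\delta_x,n)+(w-m)^+\ge B(x)-w+(w-m)^+.$$
This is a contradiction.

*Proof of (7).* The lower bound is Lemma 1(b). The upper bound is trivial if $m\ge w$ or $\epsilon k>1/2$. Otherwise $\theta^k\ge1/2$, and (13) gives $d_j\le2(\varphi_k(m)^++4\epsilon)$. Hence
$$B(x)-m\le F_m(\delta_x,n^*)\le B(x)-w+2k(\varphi_k(m)^++4\epsilon).$$

*Proof of (6).* Since $A_m\ge-1$, we may assume $\epsilon k\le1/2$ and $A_m(\omega)<0$. Then $\varphi_k(m)\le\epsilon$ and $d_k\le\epsilon$.

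Put $h=(m-w)^+$. For $j\le k$, (13) gives $d_j\le10\epsilon+2h$, and the lower bound in Lemma 2 gives $\varphi_j(m)\le6\epsilon$. Using the first estimate for $j<n^*$ and the second for $n^*\le j<k$, we obtain
$$F_m(\delta_x,k)\le B(x)-w+k(10\epsilon+2h).$$
The left side of (3) is at least $B(x)-m$. Therefore $\beta^kA_m(\omega)\ge-k(10\epsilon+3h)$. Since $\beta^k\ge1/2$, (6) follows. ∎

## Appendix B: Proof of Lemma 3

For $m\le B(x)$ we have $\ell_m(x)\in[-\epsilon,0]$. At a cost of $2\epsilon$ we may thus assume $m,m'\ge B(x)$, so that the loss rates are $-\varphi_0(m)$ and $-\varphi_0(m')$. Put $h=|m-m'|$ and $d=\varphi_0(m')-\varphi_0(m)\le2$. By symmetry, it suffices to show that $d>64\epsilon$ implies $d^2\le512\epsilon h$.

Let
$$L=\min\Big\{\frac1{2\epsilon},\frac d{8\epsilon h}\Big\},\qquad q=\frac d{32\epsilon}\le\frac L2 .$$
For $j\le L$ we have $\theta^j,\beta^j\ge1/2$, and Lemma 2 gives
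$$\varphi_j(m)\le\varphi_j(m')-\theta^jd+\epsilon jh+4\epsilon\le\varphi_j(m')-d/4.\tag{14}$$
Let $n^*$ be the least $k\ge1$ with $A_{m'}(\delta_xP^k)\ge0$, or $\infty$ if there is none. By (2), $\varphi_j(m')\le\epsilon$ for $0\le j<n^*$.

*Case 1: $n^*>L/2$.* By (14), $\varphi_j(m)\le-d/8$ for $j\le L/2$. Hence
$$-1\le F_m(\delta_x,\lfloor L/2\rfloor+1)\le-Ld/32.$$
Since $d>64\epsilon$, this forces $L=d/(8\epsilon h)$ and $d^2\le256\epsilon h$.

*Case 2: $n^*\le L/2$.* For $n^*\le j\le n^*+q$, Lemma 1(c) gives $\varphi_j(m')\le\epsilon+2\epsilon(q+1)\le d/8$. So $\varphi_j(m)\le-d/8$ for these $j$. Using (14) for $j<n^*$ and then Lemma 1(e),
$$B(x)-m\le F_m(\delta_x,n^*+\lfloor q\rfloor+1)\le F_{m'}(\delta_x,n^*)-\frac{qd}{16}=B(x)-m'-\frac{qd}{16}.$$
Thus $qd\le16h$, that is, $d^2\le512\epsilon h$. ∎

## Appendix C: Proof of Lemma 4

Suppose $\omega=\nu P^n$ with $1\le n\le1/(2\epsilon)$. The lower bound in Lemma 2 gives
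$$\nu P^jf_m\le2y+4\epsilon\qquad(0\le j\le n).\tag{15}$$
Taking $\nu=\delta_x$ and $j=0$ proves (b), since $f_m\ge B-m$.

We have $\sum_{j<n}(\beta\theta)^j\ge n/2$. So Lemma 1(d) gives $F_m(\delta_{x'},n)\ge ng_m(x')/2-1$ when $B(x')>m$. For the other states the same bound is $F_m\ge-1$. Averaging over $\nu$ and comparing with (15), we get
$$\nu g_m\le4y+6/n.\tag{16}$$

Now set
$$\kappa=\min\{k,\lfloor1/(2\epsilon)\rfloor\},\quad p=\lceil\kappa/2\rceil,\quad\nu_0=\delta_xP^{k-\kappa},\quad\gamma_j=\nu_0\tilde P^jg_m.$$
Let $b_j(n)=\binom nj\epsilon^j\theta^{n-j}$, so that $P^n=\sum_jb_j(n)\tilde P^j$. By Jensen's inequality, and Markov's inequality for the terms with $j>p/2$,
$$\sigma\le\sum_jb_j(\kappa)\sqrt{\gamma_j}\le\sqrt{\gamma_0}+\sum_{1\le j\le p/2}b_j(\kappa)\sqrt{\gamma_j}+4\epsilon .$$

For $j\le p/2$ we have $b_j(\kappa)\le4^jb_j(p)$. Also
$$\sum_{j\ge1}4^jb_j(\kappa)=(1+3\epsilon)^\kappa-\theta^\kappa\le8\epsilon\kappa,$$
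because $\epsilon\kappa\le1/2$. By the Cauchy-Schwarz inequality, the square of the sum over $1\le j\le p/2$ is at most $8\epsilon\kappa\cdot\nu_0P^pg_m$.

If that sum is nonempty, then $\kappa\ge3$ and $\kappa-p\ge\kappa/3$. So (16) gives $\nu_0P^pg_m\le4y+18/\kappa$. In all cases,
$$\sigma^2\le C(\gamma_0+\epsilon+\epsilon\kappa y).$$

If $\kappa=k$, then $\gamma_0=g_m(x)$. This is zero in case (c), and at most $2y+4\epsilon$ in general. If $\kappa<k$, then $\kappa\ge1/(4\epsilon)$, and (16) gives $\gamma_0\le4y+24\epsilon$. This proves (a) and (c). ∎

## Appendix D: Proof of Theorem 2

In the supremum norm, $\|P-I\|\le2\epsilon$ and $\|P^j-I-j(P-I)\|\le2\epsilon^2j^2$. Lemma 3 with $m'=0$ gives $|\ell_m|\le C\sqrt\epsilon$. Write $\Gamma=\Gamma_m(x)\in[0,\epsilon]$. Using $f_m=g_m-\ell_m$ and $\epsilon^{3/2}j\le\epsilon+\epsilon^2j^2$, we obtain
$$\varphi_j(m)=\varphi_0(m)+j\Gamma+O\big(\epsilon+\epsilon^2j^2+\epsilon j\,g_m(x)\big).\tag{17}$$

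(a) Take $m=w$. Then $0\le\varphi_k(w)\le\epsilon$, and $g_w(x)\le\epsilon k$ by (7). Since $1-\beta^j\le\epsilon j$, (17) gives
$$\beta^j\varphi_j(w)=-(k-j)\Gamma+O(\epsilon+\epsilon^2k^2)\qquad(j\le k).$$
By Lemma 1(e),
$$B(x)-w=\min_{1\le n\le k}F_w(\delta_x,n)=-\tbinom{k+1}2\Gamma_w(x)+O(\epsilon k+\epsilon^2k^3).$$
The function $m\mapsto m-B(x)-\binom{k+1}2\Gamma_m(x)$ is a minimum over $Y$ of linear functions of slope at least $1$. Their zeros are the ratios in the statement, so its zero is the largest ratio. This proves (a).

(b) By Lemma 1(c), we may assume $c:=m-B(x)>0$. Let $n_0=\lceil\epsilon^{-2/3}\rceil$. For $1\le n\le n_0$, (17) gives
$$F_m(\delta_x,n)/n=-\ell_m(x)+n\Gamma/2+O(\epsilon^{2/3}).$$
Since $F_m(\delta_x,n)\ge-c$,
$$\ell_m(x)\le c/n+n\Gamma/2+O(\epsilon^{2/3}).\tag{18}$$
The choice $n=\min\{n_0,\lceil\sqrt{2c/\Gamma}\rceil\}$, with $n=n_0$ if $\Gamma=0$, proves the upper bound.

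If $A_m(\delta_xP^{n_0})\ge0$, then (18) is an equality for some $n\le n_0$, by Lemma 1(e). Otherwise $\varphi_{n_0}(m)\le\epsilon$, and (17) gives $\ell_m(x)\ge n_0\Gamma-O(\epsilon^{2/3})$. Since $c/n_0\le\epsilon^{2/3}$, the reverse of (18) then holds at $n_0$. In both cases, $c/n+n\Gamma/2\ge\sqrt{2c\Gamma}$ gives the lower bound. ∎

## Appendix E: Proof of the Upper Bound (11)

Let $\tau=\lfloor1/(2c_0N\epsilon)\rfloor$. If $\tau=0$, then (11) is trivial, so assume $\tau\ge1$.

*A genie-aided system.* A genie sometimes reveals all states, starting with slot $0$. Let $\mathbf x$ be the state vector at the latest revelation. Put $m=M(\mathbf x)$, and let $\mathcal L$ be a set of $K$ channels with the largest rates $B_i(x_i)$.

At the end of each slot $t$, the genie shows the states of the channels in $\mathcal L$. It then reveals all states if a shown or sensed channel $i$ is not in state $x_i$, or if $\tau$ divides $t$. Every original policy remains admissible.

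Which states are observed depends only on earlier observations. So the states remain conditionally independent, with beliefs $\omega_i=\delta_{x_i}P_i^{k_i}$. For $i\in\mathcal L$ we have $k_i=1$ and $B_i(x_i)\ge m$. For $i\notin\mathcal L$ we have $k_i\le\tau$ and $B_i(x_i)\le m$.

Each unscheduled revelation requires a state change since the previous revelation. The expected number of revelations is therefore at most $1+N\epsilon T+T/\tau\le1+CN\epsilon T$.

*Accounting.* Use (9) with $\omega'$ taken before any full revelation. For an unsensed $i\in\mathcal L$, Lemma 1(c) shows that the left side of (9) becomes
$$m+\omega f_m-(\omega B-m)-\rho_m(\omega)\le m+\omega f_m+\epsilon.$$
For all other channels (9) is unchanged. Telescoping between revelations gives
$$R_T\le\mathbb E\sum_{t=1}^T\Big[\Phi_m(\mathbf S(t))-\sum_{i\notin\mathcal L\cup U(t)}r_i(t)\Big]+CN^2(1+\epsilon T),\tag{19}$$
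where $m$ and $\mathcal L$ are those in force in slot $t$.

*Replacing $\Phi_m$ by $\Psi$.* Condition on the history and on $U(t)$. For $i\notin\mathcal L$ put $\xi_i=g^{(i)}_m(S_i(t))$ and $\sigma_i=\mathbb E\sqrt{\xi_i}$.

With probability at least $1-N\epsilon$, no channel in $\mathcal L$ changes state. The smallest rate in $\mathcal L$ is then $m$, so
$$0\le M(\mathbf S(t))-m\le\max_i\xi_i,\qquad X_m(\mathbf S(t))\le\sum_i\xi_i-\max_i\xi_i\le\sum_{i<j}\sqrt{\xi_i\xi_j}.$$
By (8) and independence,
$$\mathbb E[\Phi_m-\Psi]\le\Big(\sum_i\sigma_i\Big)^2+CN\sqrt\epsilon\sum_i\sigma_i+CN^2\epsilon\le2N\sum_{i\notin\mathcal L}\sigma_i^2+CN^2\epsilon .$$

Apply Lemma 4(c). If $i\notin\mathcal L$ is not sensed, then (2) and $2c_0N\epsilon\tau\le1$ give
$$2N\sigma_i^2\le r_i(t)+CN\epsilon.$$
The term $r_i(t)$ cancels in (19). If $i$ is sensed, then $2N\sigma_i^2\le CN\epsilon k_i$. These terms sum to at most $CN^2\epsilon T$ over all channels and slots. Substituting in (19) proves (11). ∎

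## Appendix F: Proof of the Lower Bound (12)

Put $\eta=40N^2\epsilon$. If $\eta>1$, then (12) is trivial, so assume $\eta\le1$. Let $z_i=B_i(x_i(t))$ be the last observed rate of channel $i$, and $W_i$ its current index.

Apply (7) with $m=z_i$, for which Lemma 1(c) gives $\omega_if^{(i)}_m\le\epsilon+2\epsilon k_i$. We get $z_i-(k_i+1)\epsilon\le W_i\le z_i+15\epsilon k_i^2$. Hence
$$|W_i-z_i|\le\eta\qquad\text{whenever }k_i\le N+1.\tag{20}$$

**Step 1: The subsidy.** Divide time into *epochs*. An epoch ends with slot $t$ if some sensed channel is found in a state other than $x_i(t)$, or is sensed at an age above $1/(2\epsilon)$. The expected number of epochs is at most $1+3N\epsilon T$. Within an epoch, all $x_i$ and $z_i$ are constant.

Put $\mu_s=\min_{i\in U(s)}z_i$. Let $m_t$ be the maximum of $\mu_s$ over the slots $s<t$ of the current epoch, with $m_t=0$ in its first slot. This sequence has at most $N+1$ runs per epoch.

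**Step 2: The indices stay near the subsidy.** Two facts hold within an epoch.

- (A) If $\mu_s\le\lambda$ in $N+1$ consecutive slots, then in one of them a sensed channel has index at most $\lambda+\eta$. To see this, pick in each slot a sensed channel attaining $\mu_s$. Some channel is picked twice, and (20) applies the second time.
- (B) If $s<t\le s+N+1$, every channel sensed in slot $t$ has index at least $\mu_s-\eta$. Indeed, by (20), the $K$ channels of $U(s)$ have at least this index in slot $t$.

Call $t$ *regular* if slots $t-N-1,\dots,t$ lie in one epoch. This is determined before slot $t$. For regular $t$, let $\lambda_t=\max\{\mu_{t-N-1},\dots,\mu_{t-1}\}$. We claim that
$$m_t-2N\eta\le\lambda_t\le m_t.\tag{21}$$

Suppose $t$ and $t+1$ are regular and $\lambda_{t+1}<\lambda_t$. Then $\lambda_t=\mu_{t-N-1}$. Applying (A) and (B) to slots $t-N,\dots,t$ gives $\lambda_{t+1}\ge\lambda_t-2\eta$.

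Now $m_t$ is the running maximum of $\lambda$ in the epoch, and $\lambda$ takes at most $N$ values. After attaining that maximum, $\lambda$ sets at most $N-1$ new minima. Each is at most $2\eta$ below the previous one. This proves (21).

**Step 3: Most channels have small flow value.** Fix a regular $t$ and put $m=m_t$. We claim that there is a set $H$ of at least $N-K+1$ channels with
$$\omega_i(t)f^{(i)}_m\le7\eta\qquad(i\in H).\tag{22}$$

By (A), in some slot $s\in[t-N-1,t-1]$ at most $K-1$ channels have index above $m+\eta$. Let $H$ consist of the others. By (5), $\omega_i(s)f^{(i)}_m\le3\eta$ for $i\in H$.

If $i$ is not sensed in slots $s,\dots,t-1$, then (22) follows from Lemma 1(c). If it is sensed there, then $k_i(s)\le1/(2\epsilon)$, because the epoch has not ended. Lemma 4(b) gives $g^{(i)}_m(x_i)\le6\eta+4\epsilon$. Since $k_i(t)\le N+1$, (22) again follows from Lemma 1(c).

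**Step 4: Regrets in a regular slot.** By (B) and (21), a sensed channel $i$ has $W_i\ge m-(2N+1)\eta$. So (6) gives $r_i(t)\le CN\eta\,k_i(t)$.

Since $|H|+K>N$, some $i\in H$ is sensed. By (7) and (22), its index is at most $m+C\eta\,k_i(t)$. No unsensed channel $j$ has a larger index, so (5) gives $r_j(t)\le C\eta\,k_i(t)$. Thus
$$\sum_{j=1}^Nr_j(t)\le CN\eta\sum_{i\in U(t)}k_i(t).$$
Summed over all regular slots, this is at most $CN^2\eta T\le CN^4\epsilon T$.

**Step 5: Replacing $\Phi_m$ by $\Psi$.** Condition on the history before a regular slot $t$. Since $|H|\ge N-K+1$,
$$(M(\mathbf S(t))-m)^+\le\max_{i\in H}g^{(i)}_m(S_i(t)).$$
By Lemma 4(a) and (22), the square root of the right side has mean at most $CN\sqrt\eta$.

In the other direction, (21) provides $K$ channels of age at most $N+1$ with $z_i\ge m-2N\eta$. So $m-M(\mathbf S(t))\le2N\eta$ unless one of them has changed state. That event has probability at most $N(N+1)\epsilon\le\sqrt\eta$.

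Therefore $\mathbb E\sqrt{|M(\mathbf S(t))-m|}\le CN\sqrt\eta$. Since $X_m\ge0$, (8) gives
$$\mathbb E[\Phi_m(\mathbf S(t))-\Psi(\mathbf S(t))]\ge-CN^3\epsilon .$$

**Step 6: Summation.** Apply Lemma 5. Each epoch has at most $N+1$ irregular slots and at most $N+1$ runs, and each of these costs at most $CN$. Their expected total is at most $CN^2(1+N\epsilon T)$. Adding the bounds of Steps 4 and 5 proves (12). ∎

## Appendix G: Proof of Theorem 5

**Step 1: A scheduling problem.** Give three channels weights $a_1,a_2,a_3$, and schedule one channel in each of the slots $1,\dots,L$. For channel $i$, list its slots together with $0$ and $L+1$. Consecutive entries $s<s'$ define a *gap* $(s,s']$ of length $n=s'-s$ and cost $a_in(n-1)/2$. The cost of the schedule is the total over its $L+3$ gaps.

For $\lambda>0$, let $c_i$ be the minimum of $a_i(n-1)/2+\lambda/n$ over integers $n\ge1$. Call a gap *tight* if its length attains this minimum. Every other length exceeds the minimum by at least some $\zeta>0$. Summing over gaps, a schedule in which every 12 consecutive slots meet a non-tight gap costs at least
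$$\Big(\sum_ic_i-\lambda+\frac\zeta{12}\Big)L-O(1).\tag{23}$$

*System I.* First take weights $(8,4,3)$ and $\lambda=24$. The tight lengths are $\{2,3\}$, $\{3,4\}$ and $\{4\}$. Here $\sum_ic_i-\lambda=14.5$, which is the cost per slot of the cycle $1,2,1,3$.

Twelve consecutive slots that meet only tight gaps must contain the pattern $3,1,2,1,3,1$. Its last slot chooses channel 1 at age 2 over a channel of weight 4 at age 3. By (23), a schedule that never makes this choice costs at least $(14.5+\zeta/12)L-O(1)$.

Fix $a\in(4,8)$ with $(a/8)(14.5+\zeta/12)>14.5$. System I has weights $(a,4,3)$. Lowering the first weight multiplies each cost by a factor in $[a/8,1]$. So these schedules still cost more per slot than the cycle, by a fixed margin, when $L$ is large.

*System II.* Take weights $(a,4,4)$ and $\lambda\in(3a,24)$. The only tight length is 3, and $\sum_ic_i-\lambda$ is the cost per slot of the cycle $1,2,3$.

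Twelve consecutive slots that meet only tight gaps contain a pattern $j,1,j',j$ with $\{j,j'\}=\{2,3\}$. Its last slot chooses a channel of weight 4 at age 3 over channel 1 at age 2. So (23) applies to schedules that never make this choice.

We can thus fix $L$ and $\zeta_1>0$ with the following property. In either system, a schedule that avoids the stated choice costs at least $(c^*+\zeta_1)L$, where $c^*$ is the cost per slot of that system's cycle.

**Step 2: The channels.** Let channel $i$ have $p_{10}=\epsilon$ and $p_{01}=a_i\gamma\epsilon$, where $\gamma\le1/16$ is fixed below. The stationary probabilities of the good state sum to at most $16\gamma$. Call a slot a *miss* if the sensed channel is bad and another channel is good. The average reward of a policy is $\mathbb EG(\mathbf S)$ minus its rate of misses.

Compare the index of channel 1, seen bad two slots ago, with that of a channel of weight 4, seen bad three slots ago. These two numbers are the same in both systems. Choose System I if the first is smaller, and System II otherwise. During a run of bad observations, the index policy then avoids the choice stated for that system.

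**Step 3: Misses of the index policy.** Consider a block of $L$ slots. Condition on the history and on all channels being bad just before the block. That event has limiting probability at least $1-16\gamma$. Consider the schedule that the policy follows if all its observations in the block are bad.

For each $i$ and each slot $j$ of the block, with probability at least $a_i\gamma\epsilon(1-\epsilon)^{3L}$ channel $i$ turns good in slot $j$ and no other change occurs in the block. Every slot from $j$ on is then a miss, until $i$ is scheduled or the block ends.

These events are disjoint. Summing over them, the expected number of misses is at least $\gamma\epsilon(1-\epsilon)^{3L}$ times the cost of the schedule. The rate of misses is therefore at least
$$(1-16\gamma)(c^*+\zeta_1)\gamma\epsilon-O(\epsilon^2).\tag{24}$$

**Step 4: A better policy.** Stay on a channel after a good observation, and advance along the system's cycle after a bad one.

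After four bad observations, the position in the cycle determines the ages $k_i$. The probability of a miss is then at most $\gamma\epsilon\sum a_ik_i$, summed over the unsensed channels. The average of $\sum a_ik_i$ over the positions is $c^*$, and successive entries into one position are at least a cycle length apart. Such misses therefore have rate at most $c^*\gamma\epsilon$.

Any other miss in slot $t$ requires that some channel turned from good to bad in one of the slots $t-3,\dots,t$, and that some channel is good in slot $t$. This has limiting probability at most $4(16\gamma)^2\epsilon+O(\epsilon^2)$. The total rate of misses is thus at most
$$(c^*+1024\gamma)\gamma\epsilon+O(\epsilon^2).\tag{25}$$

Fix $\gamma$ with $16\gamma(c^*+\zeta_1)+1024\gamma\le\zeta_1/2$ in both systems. For small $\epsilon$, (24) exceeds (25) by at least $\zeta_1\gamma\epsilon/4$. ∎

## References

[1] J. C. Gittins, "Bandit processes and dynamic allocation indices," *J. Roy. Statist. Soc. B*, vol. 41, 1979.

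[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[3] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, 1999.

[4] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, vol. 27, 1990.

[5] I. M. Verloop, "Asymptotically optimal priority policies for indexable and nonindexable restless bandits," *Ann. Appl. Probab.*, vol. 26, 2016.

[6] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle's index for dynamic multichannel access," arXiv:0810.4658, 2008; journal version in *IEEE Trans. Inf. Theory*, vol. 56, 2010. Numbering follows the arXiv version.

[7] J. Le Ny, M. Dahleh, and E. Feron, "Multi-UAV dynamic routing with partial observations using restless bandit allocation indices," in *Proc. American Control Conf.*, 2008.

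[8] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[9] S. H. A. Ahmad and M. Liu, "Multi-channel opportunistic access: A case of restless bandits with multiple plays," arXiv:0910.1954.

[10] H. S. Wang and N. Moayeri, "Finite-state Markov channel: A useful model for radio communication channels," *IEEE Trans. Veh. Technol.*, vol. 44, 1995.

[11] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, 2010.

[12] W. Ouyang, A. Eryilmaz, and N. B. Shroff, "Downlink scheduling over Markovian fading channels," arXiv:1108.3768.

[13] K. Liu, "Relaxed indexability and index policy for partially observable restless bandits," arXiv:2107.11939.

[14] K. Liu and Q. Jia, "A $t$-step boundary approximation and policy-evaluation index for partially observable restless bandits," arXiv:2608.24167.

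[15] M. Larrañaga, M. Assaad, A. Destounis, and G. S. Paschos, "Asymptotically optimal pilot allocation over Markovian fading channels," arXiv:1608.08413.

[16] Y. Ouyang and D. Teneketzis, "On the optimality of myopic sensing in multi-state channels," arXiv:1305.6993.

[17] M. Larrañaga, U. Ayesta, and I. M. Verloop, "Asymptotically optimal index policies for an abandonment queue with convex holding cost," *Queueing Syst.*, vol. 81, 2015.

[18] A. Slivkins and E. Upfal, "Adapting to a changing environment: The Brownian restless bandits," in *Proc. COLT*, 2008.

[19] J. B. Keller, "Optimum checking schedules for systems subject to random failure," *Management Sci.*, vol. 21, 1974.

[20] D. B. Brown, J. E. Smith, and P. Sun, "Information relaxations and duality in stochastic dynamic programs," *Oper. Res.*, vol. 58, 2010.

[21] D. B. Brown and J. Zhang, "Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality," *Oper. Res.*, vol. 70, 2022.

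[22] S. Anily, C. A. Glass, and R. Hassin, "The scheduling of maintenance service," *Discrete Appl. Math.*, vol. 82, 1998.
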